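\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Updating and Downdating Orthogonal Vector-Valued Rational Functions:
A Smoothed Stability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
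Orthonormal rational functions with $k$ components, prescribed simple poles and prescribed tangential directions are encoded by a pencil of $k$-Hessenberg matrices. Vermeiren (2026) proved, for $k=2$ and in exact arithmetic, that rotations update this pencil when a node and a pole are added. We give an algorithm for every $k$ that can also remove an arbitrary node together with the last pole, and we prove that it is accurate on randomly perturbed data in the standard floating-point model. Let the nodes and poles have modulus at most $1/\gamma$ and mutual distance at least $\gamma$, and let the weights and directions be vectors of norm at most one plus Gaussian noise of size $\delta$. For $T$ updates and downdates that are fixed in advance and involve at most $n$ nodes at a time, a mantissa of $\mathcal O(\log(nT/(\gamma\delta\eta\varepsilon)))$ bits keeps every computed pencil within $\varepsilon$ of an exact one, with probability at least $1-\eta$. Every computed pencil then belongs exactly to nodes, weights, poles and directions within $\varepsilon$ of the given ones, in a basis that is orthonormal up to $\varepsilon$. A step costs $\mathcal O(kn^2)$ operations, or $\mathcal O(k^2n)$ in factored form for nodes on the unit circle or the real line. An example shows that, without the noise, the orthonormal basis can be exponentially sensitive to the weights.
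\end{abstract}

\end{frontmatter}

\section{Introduction}

The recurrence coefficients of functions that are orthonormal for a discrete inner product solve an inverse eigenvalue problem (IEP): the nodes are the eigenvalues of a structured matrix, and the weights prescribe part of its eigenvectors. A classical way to solve such a problem is to insert the nodes one by one with rotations. For polynomials on the real line, this is the method of Rutishauser, revived by Gragg and Harrod~\cite{GH}. It has been carried over to the unit circle~\cite{AGR1}, to vector-valued polynomials~\cite{BVB}, to scalar rational functions~\cite{VFGM,VVV1}, and to vector-valued rational functions in which each pole occurs in one component~\cite{DVB}. For nodes on the line or the circle, several of these algorithms insert a node in linear time.

Vermeiren~\cite{Ver} considered functions with $k$ components whose residue at each pole $\zeta_j$ has a prescribed tangential direction $d_j\in\C^k$. The IEP then reads
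\[
 ZQK=QH,
\]
where $Z$ is the diagonal matrix of nodes, $Q$ is unitary, and $H$ and $K$ are $k$-Hessenberg, i.e., zero below the $k$th subdiagonal. The main result of that paper~\cite[Theorem~3.4]{Ver}, proved for $k=2$, says that rotations turn the solution for $n$ nodes into the solution for $n+1$ nodes. The construction takes $\mathcal O(n^2)$ operations. The theorem concerns exact arithmetic, and the effect of rounding is studied by experiments. Removing a node and working with a factored pencil are left as future work.

Downdating is known for scalar polynomials~\cite{EGK,AGR2}, for scalar rational functions~\cite{VVV2} and for multiple orthogonal polynomials~\cite{FVV}. The last two papers build on the eigenvector method of Mastronardi and Van Dooren~\cite{MVD}. Error and sensitivity analyses are available for Jacobi matrices; see Laurie~\cite{Lau} and Druskin, Borcea and Knizhnerman~\cite{DBK}. We know of no such analysis for the tangential problem, where unitarity of the transformations is not enough. The directions are not entries of the pencil. They are recovered by evaluating the orthonormal functions at the poles, where these functions can be exponentially large. A small residual $ZQK-QH$ therefore does not by itself show that the pencil describes the intended functions.

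In the present work we strengthen~\cite[Theorem~3.4]{Ver} to a theorem about floating-point arithmetic that covers every $k$ and long sequences of updates and downdates (Theorem~\ref{thm:main}). The poles are finite and simple, and a downdate removes any node together with the last pole. We assume that the nodes and poles are bounded and separated, and that the weights and directions carry a little Gaussian noise that is independent of the sequence of steps. With high probability, the forward error and the backward error in nodes, weights, poles \emph{and directions} are then at most the unit roundoff times a polynomial in the parameters of the problem. Logarithmically many bits therefore suffice. For arbitrary weights and directions one can add the noise on purpose, and thus solve a nearby IEP accurately (Corollary~\ref{cor:any}). A step costs $\mathcal O(kn^2)$ operations, and $\mathcal O(k^2n)$ in factored form on the unit circle or the real line. For fixed $k$, both costs are proportional to the size of the stored pencil.

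The main new ingredient is Theorem~\ref{thm:inverse}: for bounded and separated data, if the nested subspaces of the IEP are well-conditioned functions of the data, then the data are well-conditioned functions of the pencil. It rests on a partial fraction expansion, which shows that the growth of the orthonormal functions is offset by the decay of certain projection errors. The use of noise follows the smoothed analysis of Spielman and Teng~\cite{ST}; see~\cite{SST,BGKS} for its use in bounding the precision of matrix algorithms. Our downdating step adapts the idea of~\cite{MVD} to deflate with an eigenvector whose residual is small relative to its trailing parts. Factored storage for IEPs is used in~\cite{AGR1,MVV} and is suggested in~\cite{Ver}.

Section~\ref{sec:problem} states the IEP, and Section~\ref{sec:alg} derives the algorithm in exact arithmetic. Section~\ref{sec:cond} contains the perturbation theory, which Section~\ref{sec:fp} combines with a rounding error analysis. Section~\ref{sec:concl} lists limitations and open questions.

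\section{Problem formulation}\label{sec:problem}

Fix $k\ge1$. The \emph{data} $x$ consist of $n\ge k$ nodes $z_i\in\C$ with weights $w_i\in\C^k$, and $\ell$ poles $\zeta_j\in\C$ with directions $d_j\in\C^k$. Nodes and poles are pairwise distinct. The IEP has $\ell=n-k$, and halfway through a step we have $\ell=n-k-1$. No other values of $\ell$ occur. We write $|x-x'|$ for the largest modulus of a difference between corresponding scalar entries of two data sets. Norms are Euclidean or spectral, $E$ consists of the first $k$ columns of the identity matrix, and index ranges such as $y_{a:b}$ are clipped to the existing indices. Put
\[
 Z=\diag(z_i),\quad W=[w_1,\dots,w_n]^H,\quad v_j=(Z-\zeta_jI)^{-1}Wd_j,\quad V=[W,v_1,\dots,v_\ell].
\]
Let $\cR_m$ be the span of the first $m$ of the functions
\[
 e_1,\ \dots,\ e_k,\ \frac{d_1}{z-\zeta_1},\ \dots,\ \frac{d_\ell}{z-\zeta_\ell},
\]
and let $\cR^0_j$ be the span of the first $j$ fractions. The discrete inner product of two functions is the Euclidean inner product of their images under $\ev\phi=[w_i^H\phi(z_i)]_{i=1}^n$. We need the two nested families
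\[
 \cQ_m=\ev\cR_m=\operatorname{range}V_{:,1:m},\qquad
 \cP_j=\ev\cR_j^0=\operatorname{span}\{v_1,\dots,v_j\}.
\]
The data are \emph{admissible} if $V$ has full column rank. For nonzero directions, this is the assumption of~\cite{Ver} that the inner product is positive definite.

A rounded pencil no longer has a unitary eigenvector matrix. We therefore separate the algebraic conditions of the IEP from unitarity.

\begin{definition}\label{def:real}
A triple $(H,K,R)$, with $H,K\in\C^{n\times n}$ and $R\in\C^{k\times k}$, is a \emph{realization} of the admissible data $x$ with \emph{basis} $S\in\C^{n\times n}$ if
\begin{enumerate}[label=(R\arabic*)]
\item $S$ and $K$ are nonsingular and $ZSK=SH$;
\item $W=SER$ and $R$ is upper triangular;
\item for all $j\le\ell$, the first $j$ columns of $SK$ span $\cP_j$, and the first $j+k$ columns of $S$ span $\cQ_{j+k}$.
\end{enumerate}
Its \emph{defect} is $\max\{\|S^HS-I\|,\|K^HK-I\|\}$.
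\end{definition}

\begin{lemma}\label{lem:char}
Assume (R1) and (R2). Then $x$ is admissible and (R3) holds if and only if $K$ is $k$-Hessenberg and, for all $j\le\ell$, we have $K_{j+k,j}\neq0$ and the equation
\begin{equation}\label{eq:dir}
 (H-\zeta_jK)\,y=ERd_j
\end{equation}
has a solution whose last nonzero entry is in position $j$. In that case $H$ is $k$-Hessenberg and $H_{j+k,j}=\zeta_jK_{j+k,j}$. Moreover, the functions $\phi_a\in\cR_a\setminus\cR_{a-1}$ defined by $\ev\phi_a=Se_a$, $a\le\ell+k$, satisfy
\begin{equation}\label{eq:rec}
 [\phi_1,\dots,\phi_k]\,R=I,\qquad
 \sum_{a\le j+k}\phi_a(z)\,(H_{aj}-zK_{aj})=0,\quad j\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
Multiplication by $S$ shows that \eqref{eq:dir} is equivalent to $SKy=v_j$. The stated solutions thus exist exactly when the first half of (R3) holds. In that case $\cQ_{j+k}$ is the range of $S[E,Ke_1,\dots,Ke_j]$. Hence admissibility and the second half of (R3) hold exactly when, for each $j\le\ell$, the last nonzero entry of $Ke_j$ is in position $j+k$. The Hessenberg form puts no condition on later columns, because $\ell+1+k\ge n$.

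The map $\ev$ is injective on $\cR_{\ell+k}$, so $\psi=\sum_a\phi_aK_{aj}$ lies in $\cR^0_j$. Thus $z\psi\in\cR_{j+k}$ and $(z-\zeta_j)\psi\in\cR_{j+k-1}$. Since $\ev(z\psi)=SHe_j$, this gives the form of $H$, the subdiagonal ratio and the recurrence. The first identity in \eqref{eq:rec} follows from (R2).
\end{proof}

\begin{problem}[IEP]\label{prob}
Given admissible data with $\ell=n-k$, find a realization with defect zero. Its basis is denoted by $Q$.
\end{problem}

By Lemma~\ref{lem:char}, a solution satisfies the four conditions of~\cite[Problem~2.5]{Ver}. In addition $K$ is unitary, as it is in the updating algorithm of that paper. A solution always exists: if $Q$ and $P$ are the square unitary factors in QR factorizations of $V$ and $[v_1,\dots,v_\ell]$, take
\begin{equation}\label{eq:sol}
 H=Q^HZP,\qquad K=Q^HP,\qquad R=E^HQ^HW .
\end{equation}

\section{Updating and downdating algorithm}\label{sec:alg}

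An \emph{update} adds a node with its weight and appends a pole with its direction. A \emph{downdate} removes the last pole and an arbitrary node. The algorithm of~\cite{Ver} finds its rotations while chasing fill-in. We first compute one vector from the pencil and derive all rotations from it and from its product with $K$. This will let us express rounding errors as perturbations that keep the Hessenberg form.

A \emph{rotation} is a unitary matrix that acts on two consecutive indices. A \emph{chain} is a product $g_1g_2\cdots$ in which $g_m$ is a rotation on the indices $m,m+1$. Chains are upper Hessenberg. For a row vector $f\in\C^{1\times n}$, put $\nu_m=(1+\|f_{1:m}\|^2)^{1/2}$, and let $G(f)=g_1\cdots g_n$ be the chain of order $n+1$ with active blocks
\[
 \frac1{\nu_m}\begin{bmatrix}f_m&\nu_{m-1}\\ \nu_{m-1}&-\overline{f_m}\end{bmatrix}.
\]
After applying $g_1^H,\dots,g_m^H$ to $\left[\begin{smallmatrix}f\\ I\end{smallmatrix}\right]$, row $m+1$ equals $[0,f_{m+1:n}]/\nu_m$. Hence
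\begin{equation}\label{eq:chain}
 \begin{bmatrix}f\\ I\end{bmatrix}=G(f)\begin{bmatrix}U\\0\end{bmatrix},
 \qquad U\text{ upper triangular and nonsingular.}
\end{equation}

\begin{lemma}[Adding a node]\label{lem:addnode}
Let $(H,K,R)$ realize data with $\ell=n-k$, and put a new node $z$ with weight $w$ in first position. Define $f$ and $p$ by
\begin{equation}\label{eq:f}
 f_{1:k}R=w^H,\qquad f(H-zK)e_j=0\quad(j\le\ell),\qquad p=fK .
\end{equation}
Then the pencil $G(f)^H(z\oplus H,\,1\oplus K)\,G(p)$ and the first $k$ rows of $G(f)^H\left[\begin{smallmatrix}w^H\\ ER\end{smallmatrix}\right]$ realize the enlarged data, with the same defect.
\end{lemma}

\begin{proof}
Take $\widehat S=(1\oplus S)G(f)$, and let $\widehat K$ be the second matrix of the new pencil. Condition (R1) and the defect are preserved. Since $\left[\begin{smallmatrix}w^H\\ ER\end{smallmatrix}\right]=\left[\begin{smallmatrix}f\\ I\end{smallmatrix}\right]ER$, condition (R2) follows from \eqref{eq:chain}. By \eqref{eq:rec} we have $f_a=w^H\phi_a(z)$. Thus column $a$ of $(1\oplus S)\left[\begin{smallmatrix}f\\ I\end{smallmatrix}\right]$ is the new evaluation vector of $\phi_a$. Likewise, column $j\le\ell$ of $(1\oplus SK)\left[\begin{smallmatrix}p\\ I\end{smallmatrix}\right]$ is the new evaluation vector of $\sum_a\phi_aK_{aj}$. By \eqref{eq:chain}, the leading columns of these two matrices have the same spans as those of $\widehat S$ and $\widehat S\widehat K=(1\oplus SK)G(p)$. This proves (R3).
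\end{proof}

\begin{lemma}[Adding a pole]\label{lem:addpole}
Let $(H,K,R)$ realize data with $\ell=n-k-1$, and suppose that appending the pole $\zeta$ with direction $d$ gives admissible data. Solve $(H-\zeta K)y=ERd$. Let $G$ be a product of $k$ rotations on the last $k+1$ indices such that the last $k$ entries of $G^Hy$ vanish. Then $(HG,KG,R)$ realizes the enlarged data, with the same basis and defect.
\end{lemma}

\begin{proof}
The first $\ell$ columns of $SK$ are unchanged, and $v_{\ell+1}=(SKG)(G^Hy)$ lies in the span of the first $\ell+1$ columns of $SKG$. By admissibility this span is $\cP_{\ell+1}$, and $\cQ_n=\C^n$.
\end{proof}

A realization remains one when the last pole is dropped from the data. A downdate therefore only needs the next lemma.

\begin{lemma}[Removing a node]\label{lem:remove}
Let $(H,K,R)$ realize data with $\ell=n-k-1$, and suppose that removing the node $z_i$ gives admissible data. Let $Hy=z_iKy$ with $y\neq0$, and put $t=Ky$. Choose chains $G_L$ and $G_R$ such that $G_Lt$ and $G_Ry$ are multiples of $e_1$. Let $(H',K')$ be the pencil $G_L(H,K)G_R^H$ without its first row and column, and let $R'$ consist of rows $2,\dots,k+1$ of $G_LER$. Then $(H',K',R')$ realizes the reduced data, and the defect does not increase.
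\end{lemma}

\begin{proof}
The first columns of $G_LHG_R^H$ and $G_LKG_R^H$ are multiples of $e_1$. Let $J$ delete row $i$. As $St$ is a multiple of $e_i$, we have $JSG_L^H=[0,S']$. Both $S'$ and $K'$ are nonsingular. If $G^-$ denotes $G$ without its first row, then
\[
 JS=S'G_L^-,\qquad JSK=S'K'G_R^-,\qquad JSH=S'H'G_R^- .
\]
The matrices $G_L^-$ and $G_R^-$ are upper trapezoidal with orthonormal rows, which gives (R1) and (R2). It also shows that $J\cQ_m$ lies in the span of the first $m$ columns of $S'$, and $J\cP_j$ in that of the first $j$ columns of $S'K'$. The reduced data are admissible, so the dimensions agree and (R3) holds. Finally, $S'S'^H$ and $K'K'^H$ are principal submatrices of $SS^H$ and $G_LKK^HG_L^H$, and $\|AA^H-I\|=\|A^HA-I\|$ for square $A$.
\end{proof}

The algorithm starts from $k$ nodes, for which \eqref{eq:sol} holds with $P=I$. An update applies Lemma~\ref{lem:addnode} and then Lemma~\ref{lem:addpole}, and a downdate applies Lemma~\ref{lem:remove}. In exact arithmetic, the update gives~\cite[Theorem~3.4]{Ver} for every $k$, with $2n+k$ rotations. Only $(H,K,R)$ is stored.

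\section{Conditioning of the inverse eigenvalue problem}\label{sec:cond}

\subsection{Regular data}

\begin{definition}\label{def:reg}
Let $N\ge2$. The data $x$ are \emph{$N$-regular} if $n\le N$ and the following conditions hold on the ball $|x'-x|\le1/N$.
\begin{enumerate}[label=(\roman*)]
\item Nodes and poles have modulus at most $N$ and mutual distance at least $1/N$. Weights and directions have norms in $[1/N,N]$.
\item The data are admissible.
\item The orthogonal projectors onto all $\cP_j$ and $\cQ_m$ are Lipschitz functions of the data with constant $N$.
\end{enumerate}
\end{definition}

Data within $1/(2N)$ of $N$-regular data are $2N$-regular, and dropping the last pole preserves regularity. We write $a\lesssim b$ if $a\le N^cb$ for an absolute constant $c$. A quantity is \emph{small} if it is at most $N^{-c}$ for a sufficiently large absolute constant $c$. These constants do not depend on $k$. We will use that the projector $\Pi=BB^+$ onto the range of a matrix $B$ of full column rank has derivative $\dot\Pi=X+X^H$ with $X=(I-\Pi)\dot BB^+$. In particular,
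\begin{equation}\label{eq:dproj}
 \|\dot\Pi\|=\|(I-\Pi)\dot BB^+\| .
\end{equation}

Separation alone does not lead to a moderate value of $N$.

\begin{example}\label{ex:bad}
Let $k=2$ and $n=2m+2$. Take $m+1$ equispaced nodes in $[0,1]$ with weight $e_1$, followed by $m+1$ equispaced nodes in $[4,5]$ with weight $e_2$, the last one being $z_n=5$. Take $2m$ equispaced poles in $[-21,-20]$, the first $m$ with direction $e_1$ and the others with direction $e_2$. The problem splits into two scalar problems and is admissible. We have $\dist(e_n,\cQ_{m+2})^2=m/(m+1)$.

Now replace $w_n$ by $e_2+2^{-m}e_1$. Up to a column permutation, $V$ is block triangular with the same diagonal blocks, so the data stay admissible. Consider $\phi=e_1\prod_{j\le m}z/(z-\zeta_j)\in\cR_{m+2}$. The first $m+1$ entries of $\ev\phi$ are at most $20^{-m}$, the last is at least $2^{-m}(5/26)^m\ge11^{-m}$, and the others vanish. Hence $\dist(e_n,\cQ_{m+2})\le\sqrt{m+1}\,(11/20)^m$. For large $m$, a change in the $m$th bit of one weight thus changes $Q$ by an amount of order one.
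\end{example}

Noise removes this behavior. For $\gamma,\delta\in(0,1]$, we call the data \emph{$(\gamma,\delta)$-smoothed} if two conditions hold. First, the nodes and poles are deterministic, with modulus at most $1/\gamma$ and mutual distance at least $\gamma$. Second, the weights and directions arise from deterministic vectors of norm at most one by adding independent centered circular complex Gaussians of variance $\delta^2$ to all entries.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $c$ such that, for $0<\eta<1$, $(\gamma,\delta)$-smoothed data are $(2n/(\gamma\delta\eta))^c$-regular with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
In this proof, $\lesssim$ hides powers of $L=2n/(\gamma\delta\eta)$. The Gaussian density is bounded by $1/(\pi\delta^2)$. Together with Markov's inequality, this shows that all weights and directions have norms $\gtrsim1$ and $\lesssim1$ with probability at least $1-\eta/2$. Let $\cU$ be one of the at most $2n$ spaces $\cP_j$ and $\cQ_m$, and let $\cF$ be the corresponding space of functions.

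\emph{Step 1: weights and directions.} Let $\omega$ be the exterior product of the columns of $V$ that span $\cU$, i.e., the vector of their maximal minors. It has degree at most one in each of the at most $2n^2$ entries of $W$ and $d_1,\dots,d_\ell$. It is not identically zero. Indeed, take $w_i=e_i$ for $2\le i\le k$, and let all other weights and all directions be $e_1$. Then $V$ has full rank, because a nonzero rational function of type $(\ell,\ell)$ cannot vanish at $n-k+1>\ell$ nodes.

For every nonzero vector-valued polynomial $\omega$ of degree at most one in each variable, and every set $I$ of variables, we claim that
\begin{equation}\label{eq:multi}
 \mathbb E\,\frac{\|\partial_I\omega\|}{\|\omega\|}\le(3/\delta)^{|I|}.
\end{equation}
Pick $\xi\in I$ and write $\omega=\omega_0+\xi\omega_1$. We may assume $\omega_1\not\equiv0$. Projection onto $\omega_1$ gives $\|\omega\|\ge|\xi-\xi_0|\,\|\omega_1\|$ almost surely, where $\xi_0$ depends only on the other variables. The same is true of $\partial_I\omega=\partial_{I\setminus\{\xi\}}\omega_1$. Splitting the integral at $|\xi-\xi_0|=\delta$ gives $\mathbb E_\xi|\xi-\xi_0|^{-1}\le3/\delta$, and \eqref{eq:multi} follows by induction.

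Let $\omega'$ be the value of $\omega$ after the variables are changed by at most $\rho=\delta\eta/(200n^3)$. Taylor's formula and \eqref{eq:multi} yield
\[
 \mathbb E\,\sup\frac{\|\omega'-\omega\|}{\|\omega\|}\le(1+3\rho/\delta)^{2n^2}-1\le12n^2\rho/\delta .
\]
By Markov's inequality and a union bound, this supremum is at most $1/4$ for all $\cU$ with probability at least $1-\eta/2$. The cosine of the angle between $\omega$ and $\omega'$ is the product of the cosines of the principal angles between the two subspaces. Hence every such change keeps the data admissible and moves each projector by at most $1/4$.

\emph{Step 2: poles and nodes.} We trade a displacement of a pole or node for a change of weights and directions, using the elementary factors of rational interpolation theory~\cite{BGR}. To move a pole $\zeta$ of $\cF$ with direction $d$ to $\zeta'$, put
\[
 \Theta(z)=I+\frac{\zeta'-\zeta}{z-\zeta'}\,\frac{dd^H}{\|d\|^2}.
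\]
Then $\Theta(z)d/(z-\zeta)=d/(z-\zeta')$. So $\phi\mapsto\Theta\phi$ maps $\cF$ bijectively onto the space in which $\zeta$ is replaced by $\zeta'$ and every other direction $d_j$ by $\Theta(\zeta_j)d_j$. If each $w_i^H$ is replaced by $w_i^H\Theta(z_i)^{-1}$, then $\cU$ does not change.

To move a node $z_i$ to $z_i'$, put $P_i=w_iw_i^H/\|w_i\|^2$ and
\[
 \Theta(z)=I+\frac{z_i-z_i'}{z-z_i}P_i,\qquad
 \tilde\phi(z)=\phi(z)+(z_i-z_i')P_i\,\frac{\phi(z)-\phi(z_i)}{z-z_i}.
\]
The function $\tilde\phi$ has no pole at $z_i$, it has the same value at infinity as $\phi$, and its residue at $\zeta_j$ is $\Theta(\zeta_j)$ times that of $\phi$. So $\phi\mapsto\tilde\phi$ maps $\cF$ bijectively onto the space with directions $\Theta(\zeta_j)d_j$. Furthermore, $w_i^H\tilde\phi(z_i')=w_i^H\phi(z_i)$, and for $l\ne i$,
\[
 w_l^H\Theta(z_l)^{-1}\tilde\phi(z_l)=w_l^H\phi(z_l)
 -\frac{z_i-z_i'}{z_l-z_i}\,\frac{w_l^H\Theta(z_l)^{-1}w_i}{\|w_i\|^2}\;w_i^H\phi(z_i).
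\]
With the weights $w_l^H\Theta(z_l)^{-1}$ for $l\neq i$, the space $\cU$ thus becomes $(I+\Delta)\cU$, where $\|\Delta\|\lesssim|z_i-z_i'|$.

Now let $|x'-x|\le\rho'$. Move the nodes and poles of $x'$ back to those of $x$, one at a time. After at most $2n$ moves we reach data $x''$ that differ from $x$ only in weights and directions, with
\[
 |x''-x|\lesssim\rho',\qquad \cU(x'')=(I+\Delta)\,\cU(x'),\qquad\|\Delta\|\lesssim\rho' .
\]
Take $\rho'=L^{-c'}$ with $c'$ so large that $|x''-x|\le\rho$ and $\|\Delta\|\le1/4$. By Step~1, $x'$ is admissible and its projectors are within $1/2$ of those of $x$.

\emph{Step 3: the Lipschitz bound.} For $|x'-x|\le\rho'$, the space $\cU(x')$ is therefore the graph of a map $\Gamma(x')\colon\cU(x)\to\cU(x)^\perp$ with $\|\Gamma\|\le1$. This map is holomorphic in the nodes, the poles, the directions and the entries of $W$. By Cauchy's estimate it has Lipschitz constant $2/\rho'$ on the ball of radius $\rho'/2$. By \eqref{eq:dproj} with $B=\left[\begin{smallmatrix}I\\ \Gamma\end{smallmatrix}\right]$, so has the projector.
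\end{proof}

\subsection{Growth of the orthonormal functions}

Let $\cU$ be $\cP_j$ or $\cQ_{j+k}$, with projector $\Pi$ and function space $\cF$. Define
\[
 \mu_\cU(\lambda)=\max\{\|\phi(\lambda)\|:\phi\in\cF,\ \|\ev\phi\|\le1\},\qquad
 \Psi_\cU(\lambda)=(I-\Pi)(Z-\lambda I)^{-1}W .
\]
The first quantity can be exponentially large, and the second exponentially small. The next lemma bounds the product of their sizes.

\begin{lemma}\label{lem:prod}
For $N$-regular data,
\[
 \mu_\cU(\lambda)\,\|\Psi_\cU(\lambda)\|\le
 N^2\Big(\sum_{i\le n}\frac1{|\lambda-z_i|}+\sum_{s\le j}\frac1{|\lambda-\zeta_s|}\Big).
\]
\end{lemma}

\begin{proof}
Let $B$ consist of the columns of $V$ that span $\cU$, and let the columns of $r(\lambda)$ be the corresponding functions. Row $i$ of $B$ is then $w_i^Hr(z_i)$. With $\Omega(\lambda)=r(\lambda)B^+$ we have $\mu_\cU=\|\Omega\|$. The left-hand side is thus the norm of the Kronecker product $\Psi_\cU(\lambda)\otimes\Omega(\lambda)$. This rational function vanishes at infinity and has at most simple poles. Its residues at $z_i$ and $\zeta_s$ have norms
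\[
 \|w_i\|\,\|(I-\Pi)e_i\|\,\|\Omega(z_i)\|
 \qquad\text{and}\qquad
 \|d_s\|\,\|\Psi_\cU(\zeta_s)\|\,\|\beta_s\|,
\]
where $\beta_s$ is the row of $B^+$ that belongs to $v_s$.

Let $h\in\C^k$ be a unit vector. The variation $\dot w_i=h$ gives $(I-\Pi)\dot BB^+=(I-\Pi)e_i\,h^H\Omega(z_i)$. The variation $\dot d_s=h$ gives $(I-\Pi)\dot BB^+=\Psi_\cU(\zeta_s)h\,\beta_s$. By \eqref{eq:dproj} and regularity, both matrices have norm at most $N$. Maximizing over $h$ shows that every residue has norm at most $N^2$. The partial fraction expansion now gives the result.
\end{proof}

The Hessenberg form couples spaces whose dimensions differ by $k+1$. We need a version of the bound that bridges this difference.

\begin{lemma}\label{lem:shift}
Let the data be $N$-regular and let $1\le s\le\ell$.
\begin{enumerate}[label=(\alph*)]
\item We have $\mu_{\cQ_k}(\zeta_s)\lesssim1$, and $\mu_{\cQ_{j+k}}(\zeta_s)\,\|\Psi_{\cP_{j-1}}(\zeta_s)\|\lesssim1$ for $1\le j<s$.
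\item Every realization with defect at most $1/2$ satisfies $|K_{s+k,s}|\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $0\le j<s$ and $\cU=\cQ_{j+k}$. Since $j+k<n$, some index $i$ satisfies
\begin{equation}\label{eq:free}
 1-\Pi_{ii}=\|(I-\Pi)e_i\|^2\ge1/n .
\end{equation}
At $\lambda_0=z_i+N^{-6}$ the term of the node $z_i$ dominates, and $\|\Psi_\cU(\lambda_0)\|\ge N^{9/2}-2N^{5/2}\ge1$. Lemma~\ref{lem:prod} gives $\mu_\cU(\lambda_0)\lesssim1$. Every $\phi\in\cR_{j+k}$ can be written as $\phi(\lambda_0)+(z-\lambda_0)\psi$ with $\psi\in\cR^0_j$, and it follows that $\|\ev\psi\|\lesssim\|\ev\phi\|$. Therefore
\begin{equation}\label{eq:growth}
 \mu_{\cQ_{j+k}}(\zeta_s)\lesssim1+\mu_{\cP_j}(\zeta_s).
\end{equation}
For $j=0$ this is the first claim. For $j\geq1$, multiplication by $z-\zeta_j$ maps $\cR_j^0$ into $\cR_{j+k-1}$, so $\mu_{\cP_j}(\zeta_s)\lesssim\mu_{\cQ_{j+k-1}}(\zeta_s)$. A second use of \eqref{eq:growth} gives $\mu_{\cQ_{j+k}}(\zeta_s)\lesssim1+\mu_{\cP_{j-1}}(\zeta_s)$. Multiply by $\|\Psi_{\cP_{j-1}}(\zeta_s)\|\lesssim1$ and apply Lemma~\ref{lem:prod}.

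(b) Let $\cU=\cQ_{s+k-1}$, $Y=(Z-\zeta_sI)^{-1}$ and $\Psi=\Psi_\cU(\zeta_s)$. Choose $i$ as in \eqref{eq:free}. Row $i$ of $(I-\Pi)W=0$ reads $(1-\Pi_{ii})w_i^H=\sum_{l\ne i}\Pi_{il}w_l^H$. Thus $|\Pi_{il}|\gtrsim1$ for some $l\ne i$, and $\|Y\Pi-\Pi Y\|_F\ge|Y_{ii}-Y_{ll}|\,|\Pi_{il}|\gtrsim1$. Since $Y$ is normal, the blocks $(I-\Pi)Y\Pi$ and $\Pi Y(I-\Pi)$ have the same Frobenius norm. Hence $\|(I-\Pi)Y\Pi\|\gtrsim1$.

For $\phi\in\cR_{s+k-1}$, the function $(\phi-\phi(\zeta_s))/(z-\zeta_s)$ lies in the same space. So $(I-\Pi)Y\ev\phi=\Psi\phi(\zeta_s)$, and $\|\Psi\|\,\mu_\cU(\zeta_s)\gtrsim1$. By (a) and the nesting of the $\cP_j$, we also have $\mu_\cU(\zeta_s)\|\Psi_{\cP_{s-1}}(\zeta_s)\|\lesssim1$. Together these give
\[
 \dist(v_s,\cP_{s-1})=\|\Psi_{\cP_{s-1}}(\zeta_s)d_s\|\lesssim\|\Psi\| .
\]

Next, let $q=\Psi d_s/\|\Psi d_s\|$ and $\|h\|\le1/(2N)$. Replacing $d_s$ by $d_s+h$ keeps the data admissible and moves the projector onto $\cQ_{s+k}$ by at most $1/2$. Thus $\Psi(d_s+h)$ is nonzero and makes an angle of at most $\pi/6$ with the complex line through $q$. The affine function $q^H\Psi(d_s+h)$ then has no zero in the ball, which forces $|q^H\Psi h|<\|\Psi d_s\|$. Consequently $\|\Psi(d_s+h)\|\le3\|\Psi d_s\|$ and $\|\Psi\|\le8N\|\Psi d_s\|$. As $\|\Psi d_s\|=\dist(v_s,\cU)$, we have shown that $\dist(v_s,\cP_{s-1})\lesssim\dist(v_s,\cU)$.

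Finally, write $v_s=SKy$, where $y_s\ne0$. The first distance is at least $|y_s|/\|(SK)^{-1}\|$, and the second is at most $\|S\|\,|K_{s+k,s}y_s|$. This proves (b).
\end{proof}

\subsection{Backward and forward errors}

A perturbation of $(H,K,R)$ is \emph{structured} if $\Delta H$ and $\Delta K$ are $k$-Hessenberg and $\Delta R$ is upper triangular. Its size is the largest of the three norms.

\begin{theorem}\label{thm:inverse}
Let $(H,K,R)$ realize $N$-regular data $x$, with basis $S$ and defect at most $1/4$. After a structured perturbation of small size $\varepsilon$, the triple realizes data $\tilde x$ with a basis $\widetilde S$ such that
\[
 |\tilde x-x|+\|\widetilde S-S\|\lesssim\varepsilon .
\]
\end{theorem}

\begin{proof}
Move the triple linearly, with parameter $\tau\in[0,1]$, and denote derivatives by dots. At $\tau=0$ the matrix $A=HK^{-1}$ equals $S^{-1}ZS$. With $X=S\dot AS^{-1}$, the relation $ZS=SA$ is preserved by
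\[
 \dot z_i=X_{ii},\qquad \dot S=\Gamma S,\qquad \Gamma_{ii}=0,\qquad\Gamma_{il}=X_{il}/(z_i-z_l)\quad(i\neq l).
\]
These derivatives are $\lesssim\varepsilon$ as long as the nodes are $1/(2N)$ apart and the defect is at most $1/2$. For small $\varepsilon$ this remains so on all of $[0,1]$. Put $W=SER$. Then $\|\dot W\|\lesssim\varepsilon$, so $W$ keeps full rank by regularity, and $R$ stays nonsingular. By Lemma~\ref{lem:shift}(b), $|K_{s+k,s}|\gtrsim1$ along the path. Put $\zeta_s=H_{s+k,s}/K_{s+k,s}$. Then $|\dot\zeta_s|\lesssim\varepsilon$, and nodes and poles stay distinct.

To define $d_s$, consider $(H-\zeta_sK)y=ERd_s$, where $y_{s+1:n}=0$ and $y_s$ is frozen at its nonzero initial value. The rows from $s+k$ on hold automatically. The other rows form a nonsingular triangular system for $d_s$ and $y_{1:s-1}$. We obtain smooth data $x(\tau)$, and by Lemma~\ref{lem:char} they are realized by the triple at $\tau$.

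It remains to bound $\dot d_s$. By continuity, it suffices to prove $\|\dot d_s\|\lesssim\varepsilon$ whenever $|x(\tau)-x|\le1/(2N)$, in which case $x(\tau)$ is $2N$-regular. Differentiation gives
\[
 ER\dot d_s-(H-\zeta_sK)\dot y=b,\qquad
 b=(\dot H-\zeta_s\dot K-\dot\zeta_sK)\,y-E\dot Rd_s .
\]
Multiply from the left by $[\phi_1(\zeta_s),\dots,\phi_{s+k-1}(\zeta_s),0,\dots,0]$. Since $\dot y_{s:n}=0$, the relations \eqref{eq:rec} yield
\begin{equation}\label{eq:ddot}
 \dot d_s=\sum_{a<s+k}\phi_a(\zeta_s)\,b_a .
\end{equation}
For $a\le k$ we have $|b_a|\lesssim\varepsilon$ and $\|\phi_a\|\lesssim\mu_{\cQ_k}(\zeta_s)\lesssim1$. Now let $a=j+k$ with $1\le j<s$. The matrix that multiplies $y$ in $b$ is $k$-Hessenberg, so
\[
 |b_a|\lesssim\varepsilon\|y_{j:n}\|\le\varepsilon\,\|(SK)^{-1}\|\dist(v_s,\cP_{j-1})
 \lesssim\varepsilon\,\|\Psi_{\cP_{j-1}}(\zeta_s)\| .
\]
Also $\|\phi_a(\zeta_s)\|\lesssim\mu_{\cQ_{j+k}}(\zeta_s)$. By Lemma~\ref{lem:shift}(a), every term of \eqref{eq:ddot} is $\lesssim\varepsilon$.
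\end{proof}

We say that a triple \emph{has error at most $\theta$ for $x$} if it realizes data $x'$ with $|x'-x|\le\theta$ and with defect at most $\theta$.

\begin{proposition}\label{prop:forward}
Let $x$ be $N$-regular with $\ell=n-k$, and let $\theta$ be small. If a triple with basis $S$ has error at most $\theta$ for $x$, then it is within $\lesssim\theta$ of a solution of Problem~\ref{prob} for $x$ whose basis satisfies $\|Q-S\|\lesssim\theta$.
\end{proposition}

\begin{proof}
The matrices $S$ and $SK$ are unitary up to $\lesssim\theta$. They are therefore within $\lesssim\theta$ of the unitary factors $Q'$ and $P'$ of their QR factorizations with positive diagonal. The projector onto a column of $Q'$, or onto one of the first $\ell$ columns of $P'$, is the difference of the projectors onto two consecutive spaces $\cQ_m(x')$ or $\cP_j(x')$. By regularity, such a column is within $\lesssim\theta$ of the corresponding column for $x$, if the phase of the latter is chosen suitably. This defines $Q$ and the first $\ell$ columns of $P$. Complete $P$ by orthonormalizing the last $k$ columns of $P'$ against these, and use \eqref{eq:sol}.
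\end{proof}

\section{The algorithm in finite precision}\label{sec:fp}

We work in the standard floating-point model with unit roundoff $u$, without overflow or underflow. Throughout, $n\le N$ and $u$ is small. We use the following facts~\cite[Chapters~3, 8 and~19]{Hig}. Inner products, triangular matrix-vector products and triangular solves have componentwise relative backward error $\lesssim u$. Generating a reflector or rotation and applying it to a vector causes a normwise relative error $\lesssim u$ in the entries it acts on. Householder QR, and the solution of a linear system with it, have normwise relative backward error $\lesssim u$.

\subsection{Dense and factored pencils}

In the \emph{dense format} we store the entries of $H$ and $K$. If the nodes lie on the unit circle, both matrices in \eqref{eq:sol} are unitary, and we use the \emph{factored format}. Each of $H$ and $K$ is then stored as
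\[
 U=U_1U_2\cdots U_{n-k},
\]
where $U_j$ is unitary and acts on the indices $j,\dots,j+k$. For $n\le k+1$ there is a single factor. The factors are products of reflectors and unitary diagonal matrices, $\mathcal O(n)$ in total. We regard the stored vectors and phases as normalized exactly, so the stored matrix is exactly unitary and $k$-Hessenberg. This format takes $\mathcal O(kn)$ numbers.

\begin{lemma}\label{lem:kernel}
Let $H$ and $K$ be stored in either format, with $\|H\|,\|K\|,|\lambda|\lesssim1$, and put $M=H-\lambda K$. Each of the following tasks takes $\mathcal O(kn^2)$ operations in the dense format and $\mathcal O(k^2n)$ in the factored format.
\begin{enumerate}[label=(\alph*)]
\item If all $|M_{j+k,j}|\gtrsim1$, extend a given $f_{1:k}\ne0$ to a row vector $f$ and compute $p$, such that $|(fM)_j|$ for $j\le n-k$ and $|p_j-(fK)_j|$ for $j\le n$ are $\lesssim u\|f_{1:j+k}\|$.
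\item For each of at most $k$ nonzero vectors $b\in\C^k$, compute $y\ne0$ and $t$ such that
\[
 |(My-Eb)_a|+|t_a-(Ky)_a|\lesssim u\|y_{a-k:n}\|,\qquad a=1,\dots,n.
\]
\item Let $U\in\{H,K\}$, let $G$ and $G'$ be chains whose rotations are known up to $\lesssim u$, and let $X$ be $G^HUG'$ or $GUG'^H$. If $X$ is within $\lesssim u$ of a $k$-Hessenberg matrix, compute a matrix in the given format within $\lesssim u$ of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compute $f_{j+k}$ from $(fM)_j=0$ for $j=1,2,\dots$. In the dense format this is a triangular solve. In the factored format, apply the factors of $H$ and of $K$ to two copies of $f$, from left to right. Entry $j$ of $fU$ is final once $U_j$ has been applied. It depends only on $f_{1:j+k}$, and $f_{j+k}$ enters with the coefficient $(U_j)_{j+k,j}=U_{j+k,j}$. All quantities up to that point have size $\lesssim\|f_{1:j+k}\|$. Errors in the two copies are propagated by unitary matrices, so they only add up.

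(b) For $j=n-k,\dots,1$, choose a reflector $F_j$ on the indices $j,\dots,j+k$ that annihilates row $j+k$ of $MF_{n-k}\cdots F_{j+1}$ in the columns $j,\dots,j+k-1$. Let $M_0$ be the leading $k\times k$ block at the end. In the factored format, we keep for $U=H$ and $U=K$ only the block in rows and columns $j,\dots,j+k$ of $U_j\cdots U_{n-k}F_{n-k}\cdots F_{j+1}$. The last rows of these two blocks provide the required row. To pass to $j-1$, multiply by $F_j$ from the right, delete the last row and column, border with a leading $1$, and multiply by $U_{j-1}$ from the left. Each reflector costs $\mathcal O(k^2)$ operations, and the errors add up to $\lesssim u$.

Solve $M_0h=b$ by Householder QR, replacing a zero pivot by $u$, and compute $y=F_{n-k}\cdots F_1Eh$ from right to left. This gives the bound on $(My-Eb)_a$ for $a\le k$. Let $h^{(j)}$ be the computed vector just before $F_j$ is applied, with its first $j-1$ entries set to zero. It is supported on $j,\dots,j+k-1$. The vector $y$ with its first $j-1$ entries set to zero equals $F_{n-k}\cdots F_jh^{(j)}$ up to $\lesssim u\|h^{(j)}\|$. Row $j+k$ of $M$ vanishes before column $j$, so the choice of $F_j$ gives
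\[
 |(My)_{j+k}|\lesssim u\|h^{(j)}\|\lesssim u\|y_{j:n}\|.
\]
The bound on $t$ holds because, in both formats, $(Ky)_a$ is computed from $y_{a-k:n}$ alone.

(c) In the dense format, apply the rotations and discard the entries below the $k$th subdiagonal. In the factored format, first let $X=G^HUG'$ with $G=g_1\cdots g_{n-1}$ and $G'=g'_1\cdots g'_{n-1}$. We run Householder QR on $X$ with reflectors $F_j$ on the indices $j,\dots,j+k$, ignoring the entries below the $k$th subdiagonal. For $j<n-k$, the matrix
\[
 X_j=g_{j+k}^H\cdots g_1^H\;U_1\cdots U_{j+1}\;g_1'\cdots g_j'
\]
acts on the first $j+k+1$ indices. It agrees with $X$ in the first $j+k$ entries of column $j$, and $X_{j+1}=g_{j+k+1}^HX_jU_{j+2}g'_{j+1}$. So $F_j$ can be read off from the block in rows and columns $j,\dots,j+k+1$ of $F_{j-1}\cdots F_1X_j$. Since $g_{j+k+1}$ commutes with $F_1,\dots,F_j$, the next block follows from this one by unitary multiplications, a deletion and a bordering, as in (b). The last block is multiplied by the remaining rotations and triangularized completely, in $\mathcal O(k^3)$ operations.

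Let $F$ be the product of all reflectors. The ignored entries of column $j$ are not touched by $F_1,\dots,F_j$, and later reflectors preserve the norm of that column below the diagonal. Hence the unitary matrix $FX$ is upper triangular up to $\lesssim u$. It is then within $\lesssim u$ of the diagonal matrix formed by the phases of the computed pivots, which gives the factored form of $X$.

Reflection of a matrix in its antidiagonal reverses products and preserves chains, the $k$-Hessenberg form and the factored format. It reduces the case $X=GUG'^H$ to the one just treated.
\end{proof}

The three operations of Section~\ref{sec:alg} are implemented as follows.
\begin{itemize}
\item To add a node, solve $f_{1:k}R=w^H$, compute $f$ and $p$ by (a), and transform the pencil by (c).
\item To add a pole, compute $y$ by (b) with $b=Rd$, and apply the $k$ rotations. In the factored format they are appended to the last factor.
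\item To remove the node $z_i$, run (b) with $\lambda=z_i$ and $b=e_1,\dots,e_k$, and keep the longest solution $y$. Repeat this once with $\lambda=(Ky)^HHy/\|Ky\|^2$. Form the chains of Lemma~\ref{lem:remove} from the resulting $y$ and $t$, and transform the pencil by (c).
\end{itemize}
The second solve in a removal matters for long sequences. The eigenvalue of the stored pencil differs from $z_i$ by the accumulated error. Without the correction, our bound for this error would be multiplied by a power of $N$ in every downdate.

\subsection{Accumulation of errors}

\begin{lemma}\label{lem:step}
There is an absolute constant $c_1$ with the following property. Let $x$ and $\hat x$ be $N$-regular, where $\hat x$ arises from $x$ by one of the three operations. If the stored triple has error at most $\theta\le\sqrt u$ for $x$, then the computed triple has error at most $\theta+N^{c_1}u$ for $\hat x$.
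\end{lemma}

\begin{proof}
We show that the computed triple is obtained by a structured perturbation of size $\lesssim u$, followed by the exact operation, followed by another structured perturbation of size $\lesssim u$. By Theorem~\ref{thm:inverse}, each perturbation adds $\lesssim u$ to the error. Rounding the new input also costs $\lesssim u$. The exact operation leaves the remaining data unchanged and does not increase the defect. Its admissibility assumption holds because the resulting data are close to $\hat x$.

The first perturbation comes from the following observation. A residual in entry $j$ of a product $fA$ of size $\lesssim u\|f_{1:j+k}\|$ is removed by adding a multiple of $f_{1:j+k}^H$ to $A_{1:j+k,\,j}$. A residual in entry $a$ of $Ay$ of size $\lesssim u\|y_{a-k:n}\|$ is removed by adding a multiple of $y_{a-k:n}^H$ to $A_{a,\,a-k:n}$. Both corrections are $k$-Hessenberg and have size $\lesssim u$.

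\emph{Adding a node.} Lemma~\ref{lem:shift}(b) and the separation give $|M_{j+k,j}|\gtrsim1$. By Lemma~\ref{lem:kernel}(a) and the observation, the computed $f$ and $p$ satisfy \eqref{eq:f} exactly for a perturbed triple.

\emph{Adding a pole.} The computed $b$ equals $(R+\Delta R)d$ with $\Delta R$ upper triangular. By Lemma~\ref{lem:kernel}(b), $y$ solves the system of Lemma~\ref{lem:addpole} exactly for a perturbed triple.

\emph{Removing a node.} Let the stored triple realize $x'$ with basis $S$, and put $\sigma=e_i^TS$. Then $\sigma M=(z_i'-\lambda)\sigma K$. Since $\sigma ER=w_i'^H$, some $a\le k$ has $|\sigma_a|\gtrsim1$. Multiplying the residual for $b=e_a$ by $\sigma$ shows that this solution, and hence the longest one, satisfies
\begin{equation}\label{eq:long}
 1\lesssim(|\lambda-z_i'|+u)\,\|y\| .
\end{equation}
In the first run $|\lambda-z_i'|\lesssim\sqrt u$, so $\|My\|\lesssim\sqrt u\,\|y\|$. By the separation of the nodes, $q=SKy/\|Ky\|$ is a multiple of $e_i$ plus a vector $q_\perp$ of norm $\lesssim\sqrt u$. The Rayleigh quotient therefore satisfies
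\begin{align*}
 \frac{(Ky)^HHy}{\|Ky\|^2}-z_i'&=q^H(SS^H)^{-1}(Z'-z_i'I)\,q\\
 &=q_\perp^H(Z'-z_i'I)\,q_\perp+q^H\big((SS^H)^{-1}-I\big)(Z'-z_i'I)\,q_\perp .
\end{align*}
Both terms are $\lesssim u$, because the defect is at most $\sqrt u$. In the second run we thus have $|\lambda-z_i'|\lesssim u$, and \eqref{eq:long} gives $\|b\|\lesssim u\|y\|$. As $Eb$ is supported in the first $k$ rows, the observation absorbs it as well. Hence $(K+\Delta K)y=t$ and $(H+\Delta H)y=\lambda t$ for a structured perturbation of size $\lesssim u$. So $\lambda$ is a node of the perturbed data, and by separation it is the $i$th one.

In all three cases, the computed vectors are exact for the perturbed triple. The rotations are formed from their entries and from norms of their leading or trailing parts, and so they are accurate up to $\lesssim u$. By Lemma~\ref{lem:char}, the exact transformation of the perturbed pencil is $k$-Hessenberg. Lemma~\ref{lem:kernel}(c) therefore applies, and the output, including the new $R$, is within $\lesssim u$ of the exact result. This is the second perturbation.

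It remains to delete the first row and column after a removal in the factored format. The first column is a multiple of $e_1$ up to $\lesssim u$, and only $U_1$ acts on the first index. So $U_1$ is block diagonal up to $\lesssim u$. We factor its trailing $k\times k$ block by Householder QR and merge it with the next factor, if there is one. This takes $\mathcal O(k^3)$ operations and causes an error $\lesssim u$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every $k\ge1$. Let $x_0,\dots,x_T$, with $T\ge1$, be data sets with at most $n$ nodes, each having $k$ fewer poles than nodes. Let $x_0$ have $k$ nodes, and let each further $x_m$ arise from $x_{m-1}$ by an update or a downdate.
\begin{enumerate}[label=(\roman*)]
\item Suppose that all $x_m$ are $N$-regular, $T\le N$ and $u\le N^{-2c}$. Then the algorithm does not break down. For every $m$, the computed triple is an exact realization, with defect at most $N^cu$, of nodes, weights, poles and directions within $N^cu$ of $x_m$. It is also within $N^cu$ of a solution of Problem~\ref{prob} for $x_m$.
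\item Suppose that the sequence of steps is fixed in advance and that every $x_m$ is $(\gamma,\delta)$-smoothed. Let $\varepsilon,\eta\in(0,1/2)$. Then, with probability at least $1-\eta$, a mantissa of
\[
 \mathcal O\Big(\log\frac{nT}{\gamma\delta\eta\varepsilon}\Big)
\]
bits gives the conclusions of (i), for all $m$, with $\varepsilon$ in place of $N^cu$.
\item Each step costs $\mathcal O(kn^2)$ operations. If all nodes lie on the unit circle, (i) and (ii) also hold in the factored format, where a step costs $\mathcal O(k^2n)$ operations and $\mathcal O(kn)$ numbers represent the pencil.
\end{enumerate}
\end{theorem}

\begin{proof}
Householder QR of the initial $k\times k$ matrix $W$ gives, by \eqref{eq:sol} with $P=I$, a triple within $\lesssim u$ of a solution for slightly perturbed weights. By Theorem~\ref{thm:inverse} it has error at most $N^{c_1}u$ for $x_0$, after enlarging $c_1$ if necessary. The data halfway through a step are obtained from the larger of $x_{m-1}$ and $x_m$ by dropping the last pole, so they are $N$-regular. There are at most $2T$ operations. For $c$ large enough we have $(2T+1)N^{c_1}u\le\sqrt u$, and induction with Lemma~\ref{lem:step} bounds every error by $(2T+1)N^{c_1}u$. Proposition~\ref{prop:forward} gives the forward bound. This proves (i).

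For (ii), apply Theorem~\ref{thm:smooth} to each $x_m$ with $\eta/(T+1)$ in place of $\eta$. With probability at least $1-\eta$, the assumptions of (i) hold for an $N$ that is polynomial in $nT/(\gamma\delta\eta)$. Take $u\le\varepsilon N^{-2c}$. Part (iii) follows from Lemma~\ref{lem:kernel}, since Lemma~\ref{lem:step} covers both formats and $k\le n$.
\end{proof}

By Example~\ref{ex:bad}, regularity with a polynomial $N$ can fail without noise. The algorithm can, however, supply the noise itself.

\begin{corollary}\label{cor:any}
Consider a fixed sequence as in Theorem~\ref{thm:main} in which the nodes and poles of each $x_m$ have modulus at most $1/\gamma$ and mutual distance at least $\gamma$. Let the weights and directions be arbitrary vectors of norm at most one. There is a randomized algorithm, with the costs in (iii) and a mantissa of $\mathcal O(\log(nT/(\gamma\eta\varepsilon)))$ bits, for which the following holds with probability at least $1-\eta$. Every computed triple is within $\varepsilon$ of an exact solution of Problem~\ref{prob} with the given nodes and poles, and with weights and directions changed entrywise by at most $\varepsilon$.
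\end{corollary}

\begin{proof}
Add Gaussian noise with $\delta=\varepsilon\eta/(3nT)$ to each weight and direction when it enters. There are at most $3n^2T$ scalar entries, so by Chebyshev's inequality all changes are at most $\varepsilon$ with probability at least $1-\eta/2$. Apply Theorem~\ref{thm:main}(ii) with $\eta/2$.
\end{proof}

\begin{corollary}\label{cor:real}
For real nodes, Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:any} hold with $\mathcal O(k^2n)$ operations per step, provided that unitarity of $K$ is omitted from the defect and from Problem~\ref{prob}. The IEP of~\cite{Ver} does not require this normalization.
\end{corollary}

\begin{proof}
Put $\alpha=2\mathrm i/\gamma$, and apply $\chi(z)=(z-\alpha)/(z+\alpha)$ to all nodes and poles. The nodes are mapped to the unit circle. All images have modulus at most $3$ and mutual distance at least $4\gamma^2/9$, so the new data are $(\gamma^2/3,\delta)$-smoothed. Run the factored algorithm on them. The identities
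\[
 z\,(1-\chi(z))=\alpha\,(1+\chi(z)),\qquad
 \frac{1-\chi(z)}{\chi(z)-\chi(\zeta)}=\frac{\zeta+\alpha}{z-\zeta}
 =\frac{1-\chi(\zeta)}{\chi(z)-\chi(\zeta)}-1
\]
show that the spaces $\cQ_m$ are unchanged, and that $I-\chi(Z)$ maps the new $\cP_j$ onto the old one. They also show that if $(H,K,R)$ realizes transformed data, then $(\alpha(K+H),K-H,R)$ realizes their preimage, with the same basis. Since $|1-\chi|\ge4/3$ at all nodes and poles, going back multiplies the errors by $\mathcal O(1/\gamma)$. The pencil is stored through the two factored matrices.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

We have shown that the pencil of orthonormal vector-valued rational functions can be updated and downdated with small backward errors in all data and with small forward errors. For bounded, separated nodes and poles and slightly random weights and directions, a logarithmic number of bits suffices with high probability. On the unit circle and the real line, a step takes linear time for fixed $k$.

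The results have limitations. We have not optimized the exponent $c$, so the bounds describe how the precision scales and do not certify double precision for a given problem. We report no numerical experiments. The vectors $f$ and $y$ can be strongly graded, and an implementation with a fixed exponent range has to rescale them. The analysis applies to the algorithm of Section~\ref{sec:alg}; whether the chasing algorithm of~\cite{Ver} obeys the same bounds remains open. It would also be useful to treat repeated and infinite poles, and to replace $\gamma$ by a relative separation, which would suit exponentially clustered poles better.

\begin{thebibliography}{99}

\bibitem{AGR1} G.~S. Ammar, W.~B. Gragg, L.~Reichel, Constructing a unitary Hessenberg matrix from spectral data, in: Numerical Linear Algebra, Digital Signal Processing and Parallel Algorithms, Springer, 1991, 385--395.

\bibitem{AGR2} G.~S. Ammar, W.~B. Gragg, L.~Reichel, Downdating of Szeg\H{o} polynomials and data-fitting applications, Linear Algebra Appl. 172 (1992) 315--336.

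\bibitem{BGR} J.~A. Ball, I.~Gohberg, L.~Rodman, Interpolation of Rational Matrix Functions, Birkh\"auser, 1990.

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, N.~Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023) 1959--2047.

\bibitem{BVB} A.~Bultheel, M.~Van Barel, Vector orthogonal polynomials and least squares approximation, SIAM J. Matrix Anal. Appl. 16 (1995) 863--885.

\bibitem{DVB} S.~Delvaux, M.~Van Barel, Orthonormal rational function vectors, Numer. Math. 100 (2005) 409--440.

\bibitem{DBK} V.~Druskin, L.~Borcea, L.~Knizhnerman, On the sensitivity of Lanczos recursions to the spectrum, Linear Algebra Appl. 396 (2005) 103--125.

\bibitem{EGK} S.~Elhay, G.~H. Golub, J.~Kautsky, Updating and downdating of orthogonal polynomials with data fitting applications, SIAM J. Matrix Anal. Appl. 12 (1991) 327--353.

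\bibitem{FVV} A.~Faghih, M.~Van Barel, R.~Vandebril, Updating and downdating the recurrences of discrete multiple orthogonal polynomials on the real line, arXiv:2608.25758 (2026).

\bibitem{GH} W.~B. Gragg, W.~J. Harrod, The numerically stable reconstruction of Jacobi matrices from spectral data, Numer. Math. 44 (1984) 317--335.

\bibitem{Hig} N.~J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

\bibitem{Lau} D.~P. Laurie, Accurate recovery of recursion coefficients from Gaussian quadrature formulas, J. Comput. Appl. Math. 112 (1999) 165--180.

\bibitem{MVV} T.~Mach, M.~Van Barel, R.~Vandebril, Inverse eigenvalue problems for extended Hessenberg and extended tridiagonal matrices, J. Comput. Appl. Math. 272 (2014) 377--398.

\bibitem{MVD} N.~Mastronardi, P.~Van Dooren, The QR steps with perfect shifts, SIAM J. Matrix Anal. Appl. 39 (2018) 1591--1615.

\bibitem{SST} A.~Sankar, D.~A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446--476.

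\bibitem{ST} D.~A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.

\bibitem{VFGM} M.~Van Barel, D.~Fasino, L.~Gemignani, N.~Mastronardi, Orthogonal rational functions and structured matrices, SIAM J. Matrix Anal. Appl. 26 (2005) 810--829.

\bibitem{VVV2} M.~Van Barel, N.~Van Buggenhout, R.~Vandebril, Algorithms for modifying recurrence relations of orthogonal polynomial and rational functions when changing the discrete inner product, arXiv:2302.00355 (2023).

\bibitem{VVV1} N.~Van Buggenhout, M.~Van Barel, R.~Vandebril, Generation of orthogonal rational functions by procedures for structured matrices, Numer. Algorithms 89 (2022) 551--582.

\bibitem{Ver} R.~Vermeiren, Orthogonal vector-valued rational functions with applications in rational approximation, arXiv:2601.11317 (2026).

\end{thebibliography}
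\end{document}
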